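\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\argmin}{\operatorname*{argmin}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\sign}{\operatorname{sign}}

\title{One comparison proves the AdaGrad lower bound \\ for composite objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
We give a short proof of the theorem of Bojovi\'c, Salzo and Pontil that AdaGrad can miss the rate $\mathcal O(n^{-(1+\nu)/2})$ on convex composite problems with a H\"older-smooth term. On the real line a small gradient step preserves order, so the iterates stay above a sequence driven by a constant gradient. The lower bound follows by choosing where that sequence starts. The proof needs no preliminary study of the sign or convergence of the iterates, treats all iterations at once, and gives an explicit constant.
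\end{abstract}

\section{Introduction}

AdaGrad \citep{duchi2011} sets its stepsize from the sum of the squared gradients it has seen. In unconstrained convex minimization, the scalar version of this rule benefits from smoothness without being told about it. Its objective gap is $\mathcal O(1/n)$ when the gradient is Lipschitz-continuous \citep{levy2018}, and $\mathcal O(n^{-(1+\nu)/2})$ when the gradient is $\nu$-H\"older-continuous \citep{orabona2023}.

\medskip\noindent
These guarantees do not carry over to composite problems, even in one dimension. Consider
\begin{equation}\label{eq:problem}
    \min_{x\in\R} F(x):=f(x)+\varphi(x),
\end{equation}
with $f$ and $\varphi$ convex and $f$ differentiable. Given $\eta>0$ and $\varepsilon\ge0$, AdaGrad reads
\begin{equation}\label{eq:update}
    x_{n+1}=\prox_{\gamma_n\varphi}\bigl(x_n-\gamma_nf'(x_n)\bigr),
    \qquad
    \gamma_n:=\frac{\eta}{\varepsilon+\bigl(\sum_{k=0}^n|f'(x_k)|^2\bigr)^{1/2}}.
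\end{equation}
Since $f'$ can be nonzero at a minimizer of $F$, the stepsizes can decay like $1/\sqrt n$ however smooth $f$ is. \citet{bojovic2026a} used this to construct, for each $\alpha>1/2$, a smooth instance on which the objective gap stays above a multiple of $n^{-\alpha}$. This note gives a simpler proof of their theorem.

\medskip\noindent
\textbf{Contributions. }We prove Theorem~1 and Corollary~1 of \citet{bojovic2026a} for the same functions and for all the parameters and starting points allowed there. On their example, AdaGrad is gradient descent on $F$ with stepsizes $\gamma_n$. Our proof rests on the inequality
\[
    x_n\ge t-F'(t)\sum_{k=0}^{n-1}\gamma_k
    \qquad\text{for every }t\in[0,x_0],
\]
which follows from a one-line induction. A single choice of $t$ then gives the theorem, with an explicit constant that does not depend on $\eta$ or $\varepsilon$.

\medskip\noindent
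\textbf{Related works. }We know of two proofs of the theorem: the original one, and a reworked version by the same authors \citep[Section~2.2]{bojovic2026b}. They share five stages. One shows that the iterates keep their sign and decrease in modulus, then that $x_n\to0$, and then that $x_{n+1}/x_n$ is eventually close to $1$. Next, the increments of a negative power of $|x_n|$ are estimated by the mean value theorem and summed. Finally, the early iterations are absorbed into the constant. The inequality above replaces all five stages.

The example, its reduction to gradient descent, and the choice of exponent in Corollary~\ref{cor:main} are due to \citet{bojovic2026a}. Lemma~\ref{lem:comparison} is an instance of the classical comparison principle for order-preserving recursions. Our comparison sequence is suggested by the Huber example of \citet{drori2014}, on which gradient descent sees a constant gradient up to a prescribed horizon. Tuning a length scale to the horizon is also how \citet[Theorem~12]{thomsen2024} obtain lower bounds for quadratics regularized by a power of the norm. In those two works the objective depends on the horizon. Here the objective is fixed, and only the comparison sequence varies.

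\medskip\noindent
\textbf{Notation. }We write $\N=\{0,1,\dots\}$ and $F_\star=\min F$. For $\gamma>0$, the proximity operator is $\prox_{\gamma\varphi}(v):=\argmin_{y\in\R}\{\varphi(y)+|y-v|^2/(2\gamma)\}$. For $\nu\in\left]0,1\right]$, the class $C^{1,\nu}(\R)$ consists of the differentiable functions whose derivative is globally $\nu$-H\"older-continuous.

\section{The pathological example}

Fix $p>2$ and $c\in\left]0,1\right[$, and put $L:=c(p-1)$. The instance of \eqref{eq:problem} introduced by \citet{bojovic2026a} is
\begin{equation}\label{eq:example}
    f(x):=g(x)-x,\qquad \varphi(x):=x,\qquad
    g(x):=
    \begin{cases}
        \dfrac cp|x|^p, & |x|\le1,\\[0.8em]
        c\left(|x|-1+\dfrac1p\right), & |x|>1.
    \end{cases}
\end{equation}
Thus $F=g$ is even and increasing on $\left[0,+\infty\right[$, and $F_\star=0$.

\begin{proposition}[Regularity]\label{prop:regularity}
The derivative $g'$ is odd, satisfies $|g'|\le c$, and
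\begin{equation}\label{eq:slope}
    0\le g'(x)-g'(y)\le L(x-y)\qquad\text{whenever }x\ge y.
\end{equation}
In particular, $f$ is convex and belongs to $C^{1,\nu}(\R)$ for all $\nu\in\left]0,1\right]$.
\end{proposition}

\begin{proof}
On $[-1,1]$ we have $g'(x)=c|x|^{p-2}x$, whose derivative $L|x|^{p-2}$ lies in $[0,L]$. For $|x|\ge1$ we have $g'(x)=c\sign(x)$. This gives the claims on $g'$. Hence $f'=g'-1$ is nondecreasing, and
\[
    |f'(x)-f'(y)|\le\min\{2c,\,L|x-y|\}\le(2c)^{1-\nu}L^\nu|x-y|^\nu.\qedhere
\]
\end{proof}

\section{Proof of the lower bound}

For the functions \eqref{eq:example} we have $\prox_{\gamma\varphi}(v)=v-\gamma$ and $|f'|=|g'-1|\ge1-c$. So, for $0<\eta\le(1-c)/L$ and $\varepsilon\ge0$, the iteration \eqref{eq:update} satisfies
\begin{equation}\label{eq:descent}
    (\forall\,n\in\N)\qquad
    x_{n+1}=x_n-\gamma_ng'(x_n),
    \qquad
    0<\gamma_n\le\frac{1}{L\sqrt{n+1}}.
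\end{equation}
We use nothing else about AdaGrad. In particular,
\begin{equation}\label{eq:sum}
    S_n:=\sum_{k=0}^{n-1}\gamma_k\le\frac1L\int_0^n\frac{ds}{\sqrt s}=\frac{2\sqrt n}{L}.
\end{equation}

\begin{lemma}[Comparison with a constant gradient]\label{lem:comparison}
Let $(x_n)_{n\in\N}$ satisfy \eqref{eq:descent} and let $0\le t\le x_0$. Then
\[
    (\forall\,n\in\N)\qquad x_n\ge t-S_ng'(t).
\]
\end{lemma}

\begin{proof}
Set $y_n:=t-S_ng'(t)$. Then $x_0\ge y_0$, and $y_n\le t$ because $g'(t)\ge0$. By \eqref{eq:slope} and $\gamma_nL\le1$, both $x\mapsto x-\gamma_ng'(x)$ and $g'$ are nondecreasing on $\R$. Hence $x_n\ge y_n$ implies
\[
    x_{n+1}=x_n-\gamma_ng'(x_n)\ge y_n-\gamma_ng'(y_n)\ge y_n-\gamma_ng'(t)=y_{n+1}.\qedhere
\]
\end{proof}

\begin{theorem}[Lower bound]\label{thm:lower}
Let $f$ and $\varphi$ be given by \eqref{eq:example}, where $p>2$ and $c\in\left]0,1\right[$. Run AdaGrad \eqref{eq:update} with
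\[
    x_0\neq0,\qquad\varepsilon\ge0,\qquad0<\eta\le\frac{1-c}{c(p-1)},
\]
and set $\rho:=\min\{|x_0|,1\}$. Then, for every integer $n\ge1$,
\[
    F(x_n)-F_\star\ge\kappa\,n^{-\frac{p}{2(p-2)}},
    \qquad\text{where}\quad
    \kappa:=\frac cp\left(\frac{p-2}{p-1}\,\rho\right)^{p}2^{-\frac{p}{p-2}}>0.
\]
\end{theorem}

\begin{proof}
Since $g$ is even, $(-x_n)_{n\in\N}$ also satisfies \eqref{eq:descent}, with the same numbers $\gamma_n$ and the same objective values. We may therefore assume that $x_0>0$. Fix $n\ge1$ and take
\[
    t:=\rho\,(2\sqrt n)^{-\frac1{p-2}}\in\left]0,\rho\right].
\]
Then $g'(t)=ct^{p-1}$ and $2\sqrt n\,t^{p-2}\le1$, so Lemma~\ref{lem:comparison} and \eqref{eq:sum} give
\begin{equation}\label{eq:distance}
    x_n\ge t-\frac{2\sqrt n}{c(p-1)}\,ct^{p-1}\ge t-\frac{t}{p-1}=\frac{p-2}{p-1}\,t.
\end{equation}
The right-hand side lies in $\left]0,1\right[$ and $g$ is increasing on $\left[0,+\infty\right[$. Therefore
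\[
    F(x_n)-F_\star=g(x_n)\ge\frac cp\left(\frac{p-2}{p-1}\,t\right)^p=\kappa\,n^{-\frac{p}{2(p-2)}}.\qedhere
\]
\end{proof}

\begin{corollary}[No adaptation to H\"older-smoothness]\label{cor:main}
Let $\nu\in\left]0,1\right]$ and $1/2<\alpha<(1+\nu)/2$. There are a convex $f\in C^{1,\nu}(\R)$, an affine $\varphi$ and a number $\bar\eta>0$ with the following property. For each $x_0\neq0$ there is $\kappa>0$ such that, for all $\eta\in\left]0,\bar\eta\right]$ and $\varepsilon\ge0$, the iterates \eqref{eq:update} satisfy
\[
    (\forall\,n\ge1)\qquad F(x_n)-F_\star\ge\kappa\,n^{-\alpha}.
\]
In particular, the objective gap is not $\mathcal O(n^{-(1+\nu)/2})$.
\end{corollary}

\begin{proof}
Take any $c\in\left]0,1\right[$ and $p:=4\alpha/(2\alpha-1)>2$, so that $p/(2(p-2))=\alpha$. Put $\bar\eta:=(1-c)/L$, and apply Proposition~\ref{prop:regularity} and Theorem~\ref{thm:lower}.
\end{proof}

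\begin{remark}[Averaged iterates]
Since $S_k\le S_n$ for $k\le n$, the lower bound \eqref{eq:distance} holds for each of $x_0,\dots,x_n$ with the same $t$. Theorem~\ref{thm:lower} and Corollary~\ref{cor:main} thus remain true, with the same $\kappa$, if $x_n$ is replaced by any convex combination of these points, such as $\frac1n\sum_{k=1}^nx_k$.
\end{remark}

\section{Discussion: what does the argument use?}

The earlier proofs follow the quantity $|x_n|^{2-p}$. This change of variable is singular at the minimizer, so one has to check that the iterates avoid zero and to control their successive ratios. Lemma~\ref{lem:comparison} never divides by an iterate. It uses the two monotonicity properties contained in \eqref{eq:slope}, and these hold on the whole line. The formula for $g$ enters only at the points $t$ and $\frac{p-2}{p-1}t$, which we choose in $[0,1]$. This is why there is no need to wait for the iterates to reach that interval.

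\medskip\noindent
For the same reason, the argument is not tied to powers, and a flatter function gives one instance that works for all $\alpha>1/2$ at once. Replace $g$ in \eqref{eq:example} by
\[
    g(x):=c\int_0^{|x|}e^{-1/s}\,ds.
\]
Then $|g'|\le c$ and $0\le g''\le4e^{-2}c\le c$. So Proposition~\ref{prop:regularity}, \eqref{eq:descent}, \eqref{eq:sum} and Lemma~\ref{lem:comparison} hold with $L=c$, provided that $0<\eta\le(1-c)/c$. Let $x_0>0$, the case $x_0<0$ following as before, and set $u:=\log(\sqrt n\log^2n)$, so that $u\sim\frac12\log n$. For all large $n$ we have $1/u\le x_0$ and
\[
    S_n\,g'(1/u)\le\frac{2}{\log^2n}\le\frac{1}{u(u+1)}.
\]
The lemma with $t=1/u$ gives $x_n\ge1/(u+1)$. Since $4e^{-2}>1/2$, it follows that, for all large $n$,
\[
    F(x_n)-F_\star\ge c\int_{1/(u+2)}^{1/(u+1)}e^{-1/s}\,ds
    \ge\frac{c\,e^{-u-2}}{(u+1)(u+2)}
    \ge\frac{c}{2\sqrt n\,\log^4n}.
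\]

\section{Conclusion}

The lower bound of \citet{bojovic2026a} follows from two facts about AdaGrad on their example: the first $n$ stepsizes add up to $\mathcal O(\sqrt n)$, and each gradient step preserves order. By time $n$, the iterates can therefore fall at most $\mathcal O(\sqrt n\,t^{p-1})$ below a level $t\in\left]0,x_0\right]$. When $t$ is a small multiple of $n^{-1/(2(p-2))}$, this is at most a fixed fraction of $t$, and the objective gap is still at least of order $t^p$.

\end{document}
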